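\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Decision Sets with Square-Root Regret for Every Orthogonal Projection in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the projection reward model of Kang and Tay, a linear bandit reveals the noisy return of the whole arm, but the reward comes only from the arm's projection onto a target subspace. They obtain regret of order $\sqrt n$ over $n$ time steps under a strong convexity assumption. We determine how far this assumption can be weakened if the rate is to hold for all target subspaces. For compact sets of unit-norm arms spanning $\R^d$, $d\ge3$, we prove a dichotomy. If the set is the sphere with pairwise disjoint round caps removed, the minimax regret is $\Theta(u\sqrt n)$ for every subspace of dimension $u\ge2$. For every other set, it is $\Theta(n^{2/3})$ for some subspace of each dimension from $2$ to $d-1$, and for a family of hyperplanes of positive measure. For an arbitrary compact set whose convex hull has the origin in its interior, the $\sqrt n$ rate holds uniformly over subspaces if and only if every supporting round cylinder can be replaced by a supporting ball of comparable radius.
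\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a linear stochastic bandit, a decision maker repeatedly selects a vector from a decision set and observes a noisy linear function of it. When this function is also the reward, the shape of the set has little effect on the worst-case guarantee: regret of order $\sqrt n$, up to logarithmic factors, is achievable on every compact set \cite{dani,rt,ls}.

Kang and Tay \cite{kt} introduced a model in which only part of the observation counts. Clicks on a recommendation, for instance, may be partly due to protected features that the system should ignore. The reward is then the contribution of the arm's projection onto a target subspace, and it is never observed separately. They give regret bounds of $O(n^{2/3}\sqrt{\log n})$ for compact decision sets, and $O(d\sqrt n)$ under an additional smoothness assumption, namely strong convexity of the projected set. They leave open whether the faster rate, up to logarithmic factors, is possible in general.

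Later work shows that it is not \cite{klk20,gaucher}, but does not tell us what the correct assumption is. Since the same arms may be used with different choices of protected features, we ask which decision sets admit $\sqrt n$ regret \emph{whichever} subspace is the target. The answer allows flat faces and fractal sets, yet it is very rigid. A sphere with one round hole qualifies, while a sphere with one hole of any other shape does not.

\subsection{Related Work}

The projection reward model is an instance of linear partial monitoring. Kirschner, Lattimore and Krause \cite{klk20,klk23} showed that a finite game of this kind has minimax regret of order $0$, $\sqrt n$, $n^{2/3}$ or $n$, up to logarithmic factors; see \cite{digennaro} for the adversarial version. For infinite action sets, \cite{klk20} gives two sufficient conditions for the $\sqrt n$ rate, uniform local observability and positive curvature, and notes that a classification must involve finer geometry. Gaucher, Carpentier and Giraud \cite{gaucher} obtained nearly matching bounds of order $n^{2/3}$ for finitely many arms and one binary sensitive attribute. Parulekar et al.\ \cite{parulekar} treat an unknown protected subspace. Bubeck, Cohen and Li \cite{bcl} showed that $\ell_p$ balls with $p>2$ lose the $\sqrt n$ rate in a related model with restricted feedback. General complexity measures \cite{dec} bound the regret of a given problem by a variational quantity. To our knowledge, no earlier result identifies the decision sets that are good for all projections.

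On the geometric side, complements of disjoint round caps are called Schottky sets \cite{bkm}. Convex hulls of subsets of the two-dimensional sphere, and the bending of their boundaries, are classical objects in hyperbolic geometry \cite{em}. Our condition for general sets resembles, but differs from, the round sections condition of Kovalev and Maldonado \cite{km} for convex functions with quasiconformal gradients.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:sphere}, classifies all compact spanning sets of unit-norm arms. A Schottky set has minimax regret $\Theta(u\sqrt n)$ for every target subspace of dimension $u\ge2$. On every other set, protecting a single random direction forces regret $\Theta(n^{2/3})$ with positive probability. No regularity of the set is assumed. Thus the exponent $2/3$ in \cite[Theorem~2]{kt} is optimal on each non-Schottky set, and can be lowered to $1/2$ on each Schottky set.

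For general compact sets, Theorem~\ref{thm:balanced} replaces strong convexity by a condition that we call balance. It is sufficient for a $\sqrt n$ bound that is uniform over subspaces, and it is necessary when the origin is interior to the convex hull. For bodies with analytic boundary, it says that the principal curvatures have bounded ratios.

Section~\ref{sec:model} contains the model and the two geometric definitions. Section~\ref{sec:analysis} develops the statistical tools, which are built from standard techniques, and then proves the theorems. Examples follow in Section~\ref{sec:examples}, and we conclude in Section~\ref{sec:conclusion}.

\emph{Notations:} The Euclidean norm is $\|\cdot\|$, the unit sphere of $\R^d$ is $\Sp$, and $P_W$ is the orthogonal projection onto a subspace $W$. A plane is a two-dimensional subspace. A face of a convex set is a convex subset that contains every segment of the set whose midpoint it contains. Asymptotic notation in $n$ refers to $n\to\infty$ with everything else fixed.

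\section{System Model}\label{sec:model}

The decision maker knows a compact set $\D\subset\R^d$, a subspace $\U$ of dimension $u\ge2$, and the horizon $n$. At time $t$ it selects $X_t\in\D$, observes $r_t=\ip{X_t}{\theta}+\eta_t$, and earns the hidden reward $\ip{P_\U X_t}{P_\U\theta}=\ip{X_t}{P_\U\theta}$. Two assumptions hold throughout.

\begin{Assumption}\label{as:span}
We have $d\ge3$, and $\D$ spans $\R^d$. Hence $\sigma:=\min_{v\in\Sp}\max_{z\in\D}|\ip zv|>0$.
\end{Assumption}

\begin{Assumption}
For known positive constants $S,Z,\vartheta$, we have $\|\theta\|\le S$ and $\max_{z\in\D}\|z\|\le Z$, and the $\eta_t$ are i.i.d.\ with $\E e^{\xi\eta_t}\le e^{\xi^2\vartheta^2/2}$ for all real $\xi$.
\end{Assumption}

The spanning condition is the requirement $\U\subseteq\spn(\D)$ of \cite{kt}, imposed for all $\U$. Let $\kappa=Z/\sigma\ge1$, and let $C$ be the convex hull of $\D$. For $\phi\in\R^d$ and $z\in C$, define the gap $\Delta_\phi(z)=\max_{x\in\D}\ip{x-z}{\phi}$, and call $z$ \emph{optimal for} $\phi$ if its gap is zero. The minimax projection regret is
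\[
R^*_\U(n)=\inf_{\text{strategies}}\ \sup_{\theta,\ \text{noise}}\ \E\sum_{t=1}^n\Delta_{P_\U\theta}(X_t).
\]
All our lower bounds use Gaussian noise of variance $\vartheta^2$. The regret of a strategy is then continuous in $\theta$, so it makes no difference whether $P_\U\theta=0$ is excluded, as it is in \cite{kt}.

For $\phi\in\Sp$, a subspace $W\ni\phi$, and $y$ optimal for $\phi$, let
\begin{equation}\label{eq:rho}
\rho(\phi,W)=\inf\big\{\lambda>0:\ \|P_W(z-y)\|^2\le2\lambda\Delta_\phi(z)\ \text{for all }z\in C\big\},
\end{equation}
with $\inf\emptyset=\infty$. By convexity, it suffices to check $z\in\D$. The inequality is equivalent to $\|P_W(z-y)+\lambda\phi\|\le\lambda$. So $\rho(\phi,W)$ is the radius of the smallest ball in $W$ that contains $P_WC$ and touches it with outer normal $\phi$, and it does not depend on the choice of $y$. If $W$ is a plane, it is the radius of a round cylinder supporting $C$.

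Up to the value of its constant, the smoothness assumption \cite[Assumption~3]{kt} says that $\rho(\phi,\U)\le J$ for all unit $\phi\in\U$; see \cite{rt,pol}. The following condition only compares radii with each other.

\begin{Definition}
Let $K\in[1,\infty]$ be the least constant such that $\rho(\phi,\R^d)\le K\rho(\phi,W)$ for every $\phi\in\Sp$ and every plane $W\ni\phi$ with $\rho(\phi,W)<\infty$. We call $\D$ \emph{balanced} if $K<\infty$.
\end{Definition}

A plane $W$ contains a unit vector $w\perp y$, and some $z\in\D$ has $|\ip{z-y}{w}|\ge\sigma$. Thus $P_WC$ has diameter at least $\sigma$, and
\begin{equation}\label{eq:rholower}
\rho(\phi,W)\ge\sigma/2 .
\end{equation}
In particular, strongly convex sets are balanced.

\begin{Definition}
A \emph{cap} is a set $\{z\in\Sp:\ip zc>\cos\beta\}$, with center $c\in\Sp$ and angular radius $\beta\in(0,\pi)$. Its boundary in $\Sp$ is its \emph{rim}. A \emph{Schottky set} is the complement in $\Sp$ of a union of pairwise disjoint caps. We allow any number of caps, including zero and infinitely many.
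\end{Definition}

\section{Strategies and Regret Analysis}\label{sec:analysis}

\subsection{Nested-Set Strategy}

For $\phi\in\U$ and $\epsilon>0$, define
\begin{align*}
C(\phi,\epsilon)&=\{z\in C:\Delta_\phi(z)\le\epsilon\},\\
T(\phi,\epsilon)&=\{v\in\R^d:\ip zv^2\le\Delta_\phi(z)+\epsilon\ \text{for all }z\in\D\}.
\end{align*}
The last inequality extends to $z\in C$ by convexity. The vectors in $T(\phi,\epsilon)$ are perturbations of the parameter that are costly to detect. Their effect on the projection reward is measured by
\[
\gamma_\U(\phi,\epsilon)=\max_{x,x'\in C(\phi,\epsilon),\ v\in T(\phi,\epsilon)}\frac{\ip{x-x'}{P_\U v}}{\sqrt\epsilon},\qquad
\Gamma_\U=\sup_{\phi\in\U,\ \epsilon>0}\gamma_\U(\phi,\epsilon).
\]
This is a gap-weighted version of the alignment constant of \cite{klk20}. Assumption~\ref{as:span} makes each $\gamma_\U(\phi,\epsilon)$ finite. We measure estimation errors $e\in\U$ in the seminorm
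\[
|e|_{\phi,\epsilon}=\epsilon^{-1}\max_{x,x'\in C(\phi,\epsilon)}\ip{x-x'}{e}.
\]
Our estimator combines the designs of Elfving \cite{elfving} and of Kiefer and Wolfowitz \cite[Theorem~21.1]{ls}. Designs weighted by gaps are also used in \cite{gaucher}.

\begin{Lemma}\label{lem:est}
Let $\phi\in\U$ and $\epsilon,B>0$. There is a finite list of arms $(z_i)$, and an estimator $\tilde\theta\in\U$ based on their returns, such that
\[
\sum_i(\Delta_\phi(z_i)+\epsilon)\le B+u^2(d+1)(2Z\|\phi\|+\epsilon),\qquad
\big(\E|\tilde\theta-P_\U\theta|_{\phi,\epsilon}^4\big)^{1/4}\le\frac{2u\vartheta\gamma_\U(\phi,\epsilon)}{\sqrt{B\epsilon}} .
\]
\end{Lemma}

\begin{IEEEproof}
Write $g=\Delta_\phi+\epsilon$, $\gamma=\gamma_\U(\phi,\epsilon)$ and $Y=P_\U(C(\phi,\epsilon)-C(\phi,\epsilon))$. The set $T(\phi,\epsilon)$ is the polar of $\{\pm z/\sqrt{g(z)}:z\in\D\}$. By the bipolar theorem and Carath\'eodory's theorem, each $y\in Y$ has a representation
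\[
y=\gamma\sqrt\epsilon\sum_{j=1}^{d+1}\frac{a_jz_j}{\sqrt{g(z_j)}},\qquad z_j\in\D,\quad\sum_j|a_j|\le1 .
\]
Given $b>0$, play each $z_j$ exactly $\lceil b|a_j|/g(z_j)\rceil$ times. The sum of $g$ over these plays is at most $b+(d+1)(2Z\|\phi\|+\epsilon)$. Replacing each $z_j$ in the numerator by its average return gives an unbiased estimate $\hat y$ of $\ip y\theta$. Its error is sub-Gaussian with squared parameter at most $\vartheta^2\gamma^2\epsilon/b$.

The Kiefer--Wolfowitz theorem provides a distribution $\pi$ on $Y$, with at most $u^2$ atoms, such that $V=\sum_y\pi(y)yy\T$ is invertible on $\spn(Y)$ and $y\T V^{-1}y\le u$ for all $y\in Y$. Estimate each atom separately with $b=B\pi(y)$. This gives the first bound. Set
\[
\tilde\theta=V^{-1}\sum_y\pi(y)\hat y\,y,\qquad \xi=V^{-1/2}\sum_y\pi(y)(\hat y-\ip y\theta)\,y .
\]
In an orthonormal basis of $\spn(Y)$, each coordinate of $\xi$ is sub-Gaussian with squared parameter $s^2=\vartheta^2\gamma^2\epsilon/B$, so its fourth moment is at most $16s^4$. Hence $\E\|\xi\|^4\le16u^2s^4$. The second bound follows because $\ip{y}{\tilde\theta-\theta}=\ip{V^{-1/2}y}{\xi}\le\sqrt u\,\|\xi\|$ for all $y\in Y$.
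\end{IEEEproof}

The NEsted-set STrategy (NEST), given in Algorithm~\ref{alg:nest}, applies this estimator at successively finer scales. We abbreviate $|\cdot|_{\phi_\ell,\epsilon_\ell}$ to $|\cdot|_\ell$. Play stops after $n$ steps, even in the middle of a phase.

\begin{algorithm}[!htb]
\caption{NEST}\label{alg:nest}
\begin{algorithmic}[1]
\REQUIRE A finite positive number $\Gamma\ge\Gamma_\U$.
\STATE Let $G=u\vartheta\Gamma$, $\epsilon_\ell=4ZS\,2^{-\ell}$, $L=\min\{\ell\ge0:\epsilon_\ell\le G/\sqrt n\}$ and $B_\ell=2^{-(L-\ell)/3}G\sqrt n$.
\STATE Let $\Theta_0=\{\psi\in\U:\|\psi\|\le S\}$ and $\phi_0=0$.
\FOR{$\ell=0,\dots,L-1$}
\STATE Play the list of Lemma~\ref{lem:est} for $(\phi_\ell,\epsilon_\ell,B_\ell)$, and compute the estimate $\tilde\theta_\ell$.
\STATE Let $\Theta_{\ell+1}=\{\psi\in\Theta_\ell:|\psi-\tilde\theta_\ell|_\ell\le1/8\}$. If this set is empty, replace it by $\{\phi_\ell\}$.
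\STATE Let $\phi_{\ell+1}$ be the point of least norm in $\Theta_{\ell+1}$.
\ENDFOR
\STATE In all remaining steps, play an arm that is optimal for $\phi_L$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\subsubsection{Upper Bounds}

\begin{Proposition}\label{prop:upper}
We always have $R^*_\U(n)=O(n^{2/3})$. If $\Gamma_\U\le\Gamma<\infty$, the regret of NEST is at most
\[
c_0\,u\vartheta\Gamma\sqrt n+18u^2(d+1)ZSL,
\]
where $c_0$ is an absolute constant and $L=O(\log n)$ is as in Algorithm~\ref{alg:nest}.
\end{Proposition}

\begin{IEEEproof}
For the first claim, apply Lemma~\ref{lem:est} with $\phi=0$, $\epsilon=1$ and $B=n^{2/3}$. This takes $O(n^{2/3})$ steps. Then play an arm that is optimal for $\tilde\theta$. Its expected gap is at most $\E|\tilde\theta-P_\U\theta|_{0,1}=O(n^{-1/3})$.

For the second claim, we first show that $|\psi-\phi|_{\phi,\epsilon}\le1/2$ implies
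\begin{equation}\label{eq:stable}
\Delta_\psi\le\tfrac32\Delta_\phi+\epsilon\quad\text{and}\quad\Delta_\phi\le\max\{\epsilon,2\Delta_\psi\}\quad\text{on }C.
\end{equation}
Let $x$ be optimal for $\phi$. Moving $z\in C$ towards $x$ until it lies in $C(\phi,\epsilon)$ shows that
\[
|\ip{x-z}{\psi}-\Delta_\phi(z)|\le\tfrac12\max\{\epsilon,\Delta_\phi(z)\}.
\]
Hence $0\le\Delta_\psi(x)\le\epsilon/2$, and \eqref{eq:stable} follows from $\Delta_\psi(z)=\Delta_\psi(x)+\ip{x-z}{\psi}$.

In the analysis, let all $L$ phases run to completion, and count regret only in the first $n$ steps. We claim that $|\psi-\phi_\ell|_\ell\le1/2$ for all $\psi\in\Theta_\ell$. This holds for $\ell=0$ by the choice of $\epsilon_0$. If it holds for $\ell$, then \eqref{eq:stable} gives $C(\phi_{\ell+1},\epsilon_{\ell+1})\subseteq C(\phi_\ell,\epsilon_\ell)$, so $|\cdot|_{\ell+1}\le2|\cdot|_\ell$. As $\Theta_{\ell+1}$ has diameter at most $1/4$ in $|\cdot|_\ell$, the claim holds for $\ell+1$.

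Let $\tau$ be the largest $\ell\le L$ with $P_\U\theta\in\Theta_\ell$. For $\ell\le\tau$, \eqref{eq:stable} gives $\Delta_{P_\U\theta}\le\frac32\Delta_{\phi_\ell}+\epsilon_\ell$. For $\ell\ge\tau$, both $P_\U\theta$ and $\phi_\ell$ belong to $\Theta_\tau$, so
\[
\Delta_{P_\U\theta}\le\tfrac32\Delta_{\phi_\tau}+\epsilon_\tau\le3\Delta_{\phi_\ell}+3\epsilon_\tau .
\]
By Lemma~\ref{lem:est}, the expected regret is therefore at most
\begin{equation}\label{eq:total}
3\sum_{\ell<L}\big(B_\ell+6u^2(d+1)ZS\big)+3n\,\E\epsilon_\tau .
\end{equation}
If $\tau=\ell<L$, then $|\tilde\theta_\ell-P_\U\theta|_\ell>1/8$. Markov's inequality, applied conditionally on the earlier phases, and the bound $\epsilon_\ell>2^{L-\ell-1}G/\sqrt n$ give
\[
\epsilon_\ell\,\mathbb P(\tau=\ell)\le\frac{2^{16}G^4}{B_\ell^2\epsilon_\ell}\le2^{17}\,2^{-(L-\ell)/3}\frac G{\sqrt n}.
\]
Since also $\epsilon_L\le G/\sqrt n$, summing the geometric series in \eqref{eq:total} proves the claim.
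\end{IEEEproof}

\subsubsection{Lower Bounds}

The next lemma is a two-point testing argument, with a stopping time as in \cite[Chapter~24]{ls}.

\begin{Lemma}\label{lem:two}
Let $\phi\in\U$, $x,x'\in C(\phi,\epsilon)$, $v\in T(\phi,\epsilon)$ and $a=\ip{x-x'}{P_\U v}>0$. If $64n\epsilon^3\le\vartheta^2a^2$ and $\|\phi\|+4\epsilon\|v\|/a\le S$, then $R^*_\U(n)\ge n\epsilon/2$.
\end{Lemma}

\begin{IEEEproof}
Let $\theta_\pm=\phi\pm(4\epsilon/a)v$ and $g=\Delta_\phi+\epsilon$. For every arm $z$,
\begin{equation}\label{eq:sumgaps}
\Delta_{P_\U\theta_+}(z)+\Delta_{P_\U\theta_-}(z)\ge\ip{x-z}{P_\U\theta_+}+\ip{x'-z}{P_\U\theta_-}\ge2\Delta_\phi(z)-2\epsilon+4\epsilon=2g(z).
\end{equation}
Fix a strategy, and let $\tau\le n$ be the first time at which $\sum_{t\le\tau}g(X_t)\ge n\epsilon$. The relative entropy between the laws of $(X_1,r_1,\dots,r_{\tau-1},X_\tau)$ under $\theta_+$ and $\theta_-$ is
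\[
\frac{32\epsilon^2}{\vartheta^2a^2}\,\E_+\sum_{t<\tau}\ip{X_t}{v}^2\le\frac{32n\epsilon^3}{\vartheta^2a^2}\le\frac12 .
\]
By Pinsker's inequality, the minimum of these two laws has mass at least $1/2$. Sum \eqref{eq:sumgaps} over $X_1,\dots,X_\tau$ and integrate against this minimum. The two expected regrets then add up to at least $n\epsilon$.
\end{IEEEproof}

\begin{Proposition}\label{prop:lower}
We have
\[
\liminf_{n\to\infty}\frac{R^*_\U(n)}{\vartheta\sqrt n}\ge\frac1{16}\max\Big\{\Gamma_\U,\frac{u-1}{\kappa^2}\Big\}.
\]
\end{Proposition}

\begin{IEEEproof}
Take any $\phi,\epsilon,x,x',v$ as in the first sentence of Lemma~\ref{lem:two}, and let $\gamma=a/\sqrt\epsilon$. Replacing $(\phi,\epsilon,v)$ by $(\lambda\phi,\lambda\epsilon,\sqrt\lambda v)$ preserves $\gamma$ and the membership conditions, and multiplies $\|\phi\|+4\epsilon\|v\|/a$ by $\lambda$. Choose $\lambda\epsilon=\vartheta\gamma/(8\sqrt n)$. For large $n$, Lemma~\ref{lem:two} gives $R^*_\U(n)\ge\vartheta\gamma\sqrt n/16$. The supremum of such $\gamma$ is $\Gamma_\U$.

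For the other bound, fix $z_0\in\D$ and orthonormal $e_1,\dots,e_{u-1}\in\U\cap z_0^\perp$. Let $\theta=b\sum_i\xi_ie_i$, with $b>0$ and independent uniform signs $\xi_i$. The best rewards for $\theta$ and $-\theta$ are both nonnegative, and one of them is at least $\sigma\|\theta\|$. So the expected best reward is at least $\sigma b\sqrt{u-1}/2$.

Let $H$ be the whole history and $m_i=\E[\xi_i\mid H]$. Write $I$ for mutual information. Pinsker's inequality, independence of the signs, and comparison with the parameter $\theta-b\xi_ie_i$ give, in turn,
\[
\E m_i^2\le2I(\xi_i;H)\le2I\big(\xi_i;H\mid(\xi_j)_{j\ne i}\big)\le\frac{b^2}{\vartheta^2}\,\E\sum_{t=1}^n\ip{X_t}{e_i}^2 .
\]
Hence $\E\ip{X_t}{\theta}\le Zb\,(\sum_i\E m_i^2)^{1/2}\le Z^2b^2\sqrt n/\vartheta$. The choice $b=\sigma\vartheta\sqrt{u-1}/(4Z^2\sqrt n)$ is admissible for large $n$, and gives regret at least $\vartheta(u-1)\sqrt n/(16\kappa^2)$.
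\end{IEEEproof}

We will construct unfavorable subspaces with the following observation.

\begin{Lemma}\label{lem:sub}
Let $\phi,e,w$ be nonzero with $e,w\perp\phi$, and let $2\le u\le d-1$. Some $u$-dimensional subspace $\U\ni\phi$ satisfies $|\ip{e}{P_\U w}|\ge\|e\|\|w\|/2$.
\end{Lemma}

\begin{IEEEproof}
We may assume that $e,w$ are unit vectors with $\ip ew\ge0$. Both $\phi$ and $e+w$ are orthogonal to $e-w$, so we can choose $\U$ with $\spn(\phi,e+w)\subseteq\U\subseteq(e-w)^\perp$. Then $P_\U w=(e+w)/2$.
\end{IEEEproof}

\subsection{The Weakest Smoothness Assumption}

\begin{Theorem}\label{thm:balanced}
(a) If $\D$ is balanced, then $\Gamma_\U\le100\kappa^2\sqrt K$ for every $\U$. Consequently $R^*_\U(n)=\Theta(u\sqrt n)$ uniformly in $\U$, with leading constants that depend only on $\vartheta$, $\kappa$ and $K$.

(b) Suppose that $C$ contains the ball of radius $\sigma_0>0$ about the origin. Let $\kappa_0=Z/\sigma_0$ and $2\le u\le d-1$. If $K>M\ge8\kappa_0^2$, then some $\U$ of dimension $u$ has $\Gamma_\U\ge\sqrt M/(8\kappa_0)$. Consequently, if $\D$ is not balanced, then $\sup_{\dim\U=u}R^*_\U(n)/\sqrt n\to\infty$.
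\end{Theorem}

Theorem~\ref{thm:balanced} says that strong convexity may fail, provided that it fails to the same degree in all directions. The proof of (a) slides a parabolic cylinder until it touches $C$, a device familiar from elliptic equations \cite{cc}.

\begin{IEEEproof}
The statements about regret follow from those about $\Gamma_\U$ by Propositions~\ref{prop:upper} and~\ref{prop:lower}.

(a) Fix $\phi\in\U$, $\epsilon>0$, $x,x'\in C(\phi,\epsilon)$ and a nonzero $v\in T(\phi,\epsilon)$. We must bound $a=\ip{x-x'}{P_\U v}$. Let $y$ maximize $\ip z\phi+\frac12\ip zv^2$ over $z\in C$, and put
\[
t=\ip yv,\qquad\psi=\phi+tv .
\]
Comparison with a point optimal for $\phi$ gives $\Delta_\phi(y)\le t^2/2$. Since $t^2\le\Delta_\phi(y)+\epsilon$, we get $t^2\le2\epsilon$. Expanding the maximized function around $y$ shows that $y$ is optimal for $\psi$, with
\begin{equation}\label{eq:touch}
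\ip{z-y}{v}^2\le2\ip{y-z}{\psi}=2\Delta_\psi(z)\qquad(z\in C).
\end{equation}
As $\ip xv^2\le2\epsilon$, we also have
\begin{equation}\label{eq:five}
\Delta_\psi(x)=\ip{y-x}{\phi}+t^2-t\ip xv\le5\epsilon,
\end{equation}
and likewise for $x'$. Finally, \eqref{eq:touch} and the definitions of $\sigma$ and $t$ give
\begin{equation}\label{eq:vnorm}
\sigma\|v\|\le|t|+2\sqrt{Z\|\psi\|},\qquad|t|\le Z\|v\| .
\end{equation}

Suppose first that $\|\psi\|\le2|t|\|v\|$. Then \eqref{eq:vnorm} yields $\sigma^2\|v\|^2\le2t^2+8Z\|\psi\|\le18Z|t|\|v\|$. Hence $a\le2Z\|v\|\le36\kappa^2|t|\le51\kappa^2\sqrt\epsilon$.

Suppose now that $\|\psi\|>2|t|\|v\|$. Then $t^2\le Z\|\psi\|$, so $\sigma\|v\|\le3\sqrt{Z\|\psi\|}$. Let $\omega=\psi/\|\psi\|$. Write $v=\alpha\omega+\beta w$ with $\beta\ge0$ and $w$ a unit vector orthogonal to $\omega$, and let $W=\spn(\omega,w)$. Since $\Delta_\omega\le2Z$, we have
\[
\|v\|\Delta_\omega(z)\le\|v\|\sqrt{2Z\Delta_\omega(z)}\le3\kappa\sqrt{2\Delta_\psi(z)} .
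\]
Together with \eqref{eq:touch}, this gives
\[
\beta\|P_W(z-y)\|\le|\ip{z-y}{v}|+2\|v\|\Delta_\omega(z)\le7\kappa\sqrt{2\Delta_\psi(z)}\qquad(z\in C).
\]
If $\beta>0$, it follows that $\rho(\omega,W)\le49\kappa^2\|\psi\|/\beta^2$, and balance implies
\begin{equation}\label{eq:ball}
\beta\|z-y\|\le7\kappa\sqrt{2K\Delta_\psi(z)}\qquad(z\in C).
\end{equation}
This also holds trivially if $\beta=0$.

Because $\phi\in\U$, we have $P_{\U^\perp}\omega=tP_{\U^\perp}v/\|\psi\|$. Therefore $\|P_{\U^\perp}v\|\le\frac12\|P_{\U^\perp}v\|+\beta$, that is, $\|P_{\U^\perp}v\|\le2\beta$. By \eqref{eq:five} and \eqref{eq:ball},
\[
a=\ip{x-x'}{v}-\ip{x-x'}{P_{\U^\perp}v}\le2\sqrt{2\epsilon}+28\kappa\sqrt{10K\epsilon}\le100\kappa\sqrt{K\epsilon}.
\]

(b) Since $K>M$, there are orthonormal $\phi,w$ such that $\lambda=\rho(\phi,\spn(\phi,w))$ is finite and $\rho(\phi,\R^d)>M\lambda$. Let $y$ be optimal for $\phi$. By \eqref{eq:rho}, some $x\in C$ satisfies
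\[
\Delta_\phi(x)<\epsilon:=\frac{\|x-y\|^2}{2M\lambda}.
\]
We have $\lambda\ge\sigma_0$ and $\|x-y\|\le2Z$, so $\epsilon\le\|x-y\|/(8\kappa_0)$.

Let $\mu=\ip yw/\ip y\phi$ and $v_0=w-\mu\phi$. Then $|\mu|\le\kappa_0$, $\|v_0\|\le2\kappa_0$ and $v_0\perp y$. As $v_0\in\spn(\phi,w)$, the definition of $\lambda$ gives
\[
\ip z{v_0}^2=\ip{z-y}{v_0}^2\le8\kappa_0^2\lambda\Delta_\phi(z)\qquad(z\in C).
\]
Thus $\pm v_0/(\kappa_0\sqrt{8\lambda})\in T(\phi,\epsilon)$. Let $e$ be the component of $x-y$ orthogonal to $\phi$, and take $\U$ from Lemma~\ref{lem:sub}. Since $P_\U w\perp\phi$,
\[
|\ip{x-y}{P_\U v_0}|=|\ip e{P_\U w}+\mu\Delta_\phi(x)|\ge\frac{\|x-y\|-\epsilon}2-\kappa_0\epsilon\ge\frac{\|x-y\|}4 .
\]
Dividing by $\kappa_0\sqrt{8\lambda\epsilon}$ gives $\Gamma_\U\ge\sqrt M/(8\kappa_0)$.
\end{IEEEproof}

\subsection{Unit-Norm Arms}

For unit-norm arms, the classification becomes explicit and the lower bound jumps to $n^{2/3}$. We need neither uniformity in $\U$ nor a condition on the origin.

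\begin{Theorem}\label{thm:sphere}
Let $\D\subseteq\Sp$ be a compact set that spans $\R^d$, where $d\ge3$.

(a) If $\D$ is a Schottky set, then $K\le2/\sigma$. Hence $R^*_\U(n)=\Theta(u\sqrt n)$ for every $\U$ of dimension $u\ge2$, with leading constants that depend only on $\vartheta$ and $\sigma$.

(b) If $\D$ is not a Schottky set, then for each $2\le u\le d-1$ some $\U$ of dimension $u$ has $R^*_\U(n)=\Theta(n^{2/3})$. Moreover, the directions $w\in\Sp$ with $R^*_{w^\perp}(n)=\Theta(n^{2/3})$ form a set of positive measure.
\end{Theorem}

In particular, if regret $o(n^{2/3})$ is achievable for almost every single protected direction, then regret $O(\sqrt n)$ is achievable for every target subspace.

\begin{IEEEproof}[Proof of (a)]
We take $Z=1$. Fix $\phi\in\Sp$ and a plane $W\ni\phi$. If $\phi\in\D$, the unit ball shows that $\rho(\phi,\R^d)\le1$. By \eqref{eq:rholower}, this is at most $(2/\sigma)\rho(\phi,W)$.

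Otherwise $\phi$ lies in a removed cap, with center $c$ and angular radius $\beta$. The rim of this cap belongs to $\D$, because the caps are open and disjoint. For $y$ on the rim and a unit vector $f\perp c$, the point $y-2\ip yf f$ is again on the rim. So the directions of the chords from $y$ are, up to sign, dense among the unit vectors of $c^\perp$. Since $W\cap c^\perp\neq\{0\}$,
\begin{equation}\label{eq:chord}
\sup_{z\ne y\text{ on the rim}}\frac{\|P_W(z-y)\|}{\|z-y\|}=1 .
\end{equation}

If $\phi=c$, the entire rim is optimal. Then \eqref{eq:chord} gives $\rho(\phi,W)=\infty$, and there is nothing to check. If $\phi\neq c$, write $\phi=(\cos\alpha)c+(\sin\alpha)e$, where $0<\alpha<\beta$ and $e\perp c$ is a unit vector. Put
\[
y=(\cos\beta)c+(\sin\beta)e,\qquad\lambda=\frac{\sin\beta}{\sin\alpha},\qquad s=\frac{\sin(\beta-\alpha)}{\sin\alpha}>0 .
\]
Then $y$ is on the rim and $\lambda\phi=y+sc$. For $z\in\D$,
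\[
\|z-y\|^2-2\lambda\ip{y-z}{\phi}=2s\ip{z-y}{c}\le0,
\]
with equality on the rim. The inequality shows that $y$ is optimal for $\phi$ and that $\rho(\phi,\R^d)\le\lambda$. The equality and \eqref{eq:chord} show that $\rho(\phi,W)\ge\lambda$. As $\sigma\le1$, we obtain $K\le2/\sigma$, and Theorem~\ref{thm:balanced}(a) applies.
\end{IEEEproof}

For (b), we find a face of $C$ away from which the gap grows at least quadratically. We use the following classical facts \cite[Theorems~18.2 and~18.6]{rock}, \cite{eg}.
\begin{itemize}
\item The relative interiors of the faces of a compact convex set partition it.
\item Every extreme point of a compact convex set is a limit of exposed points, that is, of unique maximizers of linear functions (Straszewicz).
\item A finite convex function has a second-order Taylor expansion almost everywhere (Alexandrov).
\item If a locally Lipschitz map from a domain in $\R^d$ to $\R^d$ has nonzero Jacobian almost everywhere, then preimages of null sets are null (by the area formula).
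\end{itemize}

\begin{IEEEproof}[Proof of (b)]
The extreme points of $C$ are exactly the points of $C\cap\Sp=\D$.

\emph{Step 1: $C$ has a face of dimension between $1$ and $d-2$.} Suppose not. Let $F$ be a face of dimension $d-1$, and let $H$ be its affine hull. Each relative boundary point of $F$ lies in a face of lower dimension, so it is extreme and belongs to $\Sp$. The intersection of $H$ with the open unit ball is connected, meets $F$, and avoids its relative boundary. Hence $F$ is the full intersection of $H$ with the closed unit ball.

Since $\D$ spans $\R^d$, we have $\dim C\ge d-1$. If $\dim C=d-1$, taking $F=C$ shows that $\D=H\cap\Sp$. This is the complement of two disjoint caps.

If $\dim C=d$, the hyperplane of each $(d-1)$-dimensional face cuts off a cap disjoint from $\D$. Fix an interior point $q$ of $C$. For $z\in\Sp\setminus\D$, the segment $[q,z]$ meets $\partial C$ at exactly one point $p$, and $\|p\|<1$. Thus $p$ is not extreme, so it lies in the relative interior of a unique $(d-1)$-dimensional face. Since these faces are full sections of the ball, $z$ belongs to the cap of a face if and only if $p$ lies in the relative interior of that face. The caps therefore partition $\Sp\setminus\D$. In both cases $\D$ is a Schottky set, a contradiction.

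\emph{Step 2: Faces with quadratic growth.} Let $j\le d-2$ be the least positive dimension of a face of $C$. Take $p_0$ in the relative interior of a $j$-dimensional face, so that $\|p_0\|<1$. Let $N$ be the orthogonal complement of the direction space of this face, and put
\[
Q=C\cap(p_0+N),\qquad h(\nu)=\max_{q\in Q}\ip q\nu\quad(\nu\in N).
\]
Then $\dim N=d-j\ge2$, and $p_0$ is an extreme point of $Q$. Let $\mathcal O$ be the set of nonzero $\nu\in N$ all of whose maximizers over $Q$ have norm less than $1$. It is open by compactness, and nonempty by Straszewicz's theorem.

Call $\nu\in\mathcal O$ \emph{regular} if there are $p\in Q$ and $A>0$ such that
\begin{equation}\label{eq:regular}
h(\nu')\le\ip p{\nu'}+A\|\nu'-\nu\|^2\qquad(\nu'\in N).
\end{equation}
Almost every $\nu\in\mathcal O$ is regular: Alexandrov's theorem gives \eqref{eq:regular} near $\nu$, and the Lipschitz continuity of $h$ extends it to $N$. Taking $\nu'=\nu+(q-p)/(2A)$ gives
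\begin{equation}\label{eq:slice}
\|q-p\|^2\le4A\ip{p-q}{\nu}\qquad(q\in Q).
\end{equation}
In particular, $p$ is the unique maximizer of $\nu$ over $Q$, and $\|p\|<1$.

Let $F$ be the face of $C$ whose relative interior contains $p$, and let $E$ be its direction space. Since $p$ is not extreme in $C$, the minimality of $j$ gives $\dim E\ge j$. Since $p$ is extreme in $Q$, we have $E\cap N=\{0\}$. Therefore $\R^d=E\oplus N$. Let $\Pi$ be the projection onto $N$ along $E$, and define
\[
\phi_\nu=\Pi\T\nu,\qquad\text{so that}\quad\phi_\nu\perp E\quad\text{and}\quad P_N\phi_\nu=\nu .
\]
For $z\in C$ and $0<\delta<1$,
\[
p+\delta\,\Pi(z-p)=\delta z+(1-\delta)\Big[p-\frac{\delta}{1-\delta}(I-\Pi)(z-p)\Big].
\]
For a sufficiently small $\delta$, the point in brackets belongs to $F$ for every $z\in C$. The left side then belongs to $Q$, and \eqref{eq:slice} gives
\begin{equation}\label{eq:growth}
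\|\Pi(z-p)\|^2\le\frac{4A}{\delta}\ip{p-z}{\phi_\nu}\qquad(z\in C).
\end{equation}
Thus every point of $F$ is optimal for $\phi_\nu$, and the right side equals $(4A/\delta)\Delta_{\phi_\nu}(z)$.

\emph{Step 3: Dependence on $\nu$.} Keep $\nu$ fixed, and let $\nu'$ be another regular vector, with maximizer $p'$. Since $p'-p\in N$, \eqref{eq:regular} gives
\[
\Delta_{\phi_{\nu'}}(p)=\ip{p'-p}{\nu'}\le A\|\nu'-\nu\|^2 .
\]
The face $F$ contains a ball in $p+E$ of some radius $b>0$ about $p$, so $b\|P_E\phi_{\nu'}\|\le\Delta_{\phi_{\nu'}}(p)$. Also, $\phi_{\nu'}-\Pi\T\nu'=(I-\Pi)\T P_E\phi_{\nu'}$. Consequently
\begin{equation}\label{eq:expand}
\phi_{\nu'}=\Pi\T\nu'+O(\|\nu'-\nu\|^2),\qquad
\ip{p'}{\phi_{\nu'}}=\ip{\Pi p}{\nu'}+O(\|\nu'-\nu\|^2)
\end{equation}
for all regular $\nu'$, with constants that depend on $\nu$.

By Fubini's theorem, $\mathcal O$ contains a segment $\nu(s)=\nu_0+s\nu_1$, $0\le s\le1$, with $\nu_0,\nu_1$ linearly independent, such that $\nu(s)$ is regular for almost every $s$. For these $s$, write $\phi_s,p_s,F_s,E_s,\Pi_s$ for the objects of Step~2. Call $s$ \emph{good} if $(E_s+\R p_s)^\perp$ contains a vector $v_s$ that is not a multiple of $\phi_s$.

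We claim that almost every $s$ is good. The space $(E_s+\R p_s)^\perp$ has dimension at least $d-j-1\ge1$. If a regular $s$ is not good, this space therefore equals $\R\phi_s$, which forces
\[
\dim N=2,\qquad\Pi_sp_s\ne0,\qquad\ip{\Pi_sp_s}{\nu(s)}=\ip{p_s}{\phi_s}=0 .
\]
As $\nu(s)$ and $\nu_1$ span $N$, we get $\ip{\Pi_sp_s}{\nu_1}\ne0$. By \eqref{eq:expand}, $\ip{p_{s'}}{\phi_{s'}}\neq0$ for every regular $s'\ne s$ close to $s$, so all such $s'$ are good. The regular values that are not good are thus isolated, and hence countable.

\emph{Step 4: A hard subspace of each dimension.} For good $s$, choose distinct $x,x'\in F_s$ and let $e_s=x-x'$. We claim that
\begin{equation}\label{eq:hard}
\phi_s\in\U\ \text{ and }\ \ip{e_s}{P_\U v_s}\ne0\quad\Longrightarrow\quad R^*_\U(n)=\Theta(n^{2/3}).
\end{equation}
Let $\phi$ be the positive multiple of $\phi_s$ with norm $S/2$. Since $v_s$ is orthogonal to $E_s$ and $p_s$, we have $\ip z{v_s}=\ip{\Pi_s(z-p_s)}{v_s}$. By \eqref{eq:growth}, a small nonzero multiple $v$ of $v_s$ satisfies $\ip zv^2\le\Delta_\phi(z)$ on $C$. Choose its sign so that $a=\ip{e_s}{P_\U v}>0$.

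Now $x,x'\in C(\phi,\epsilon)$ and $v\in T(\phi,\epsilon)$ for \emph{every} $\epsilon>0$. For large $n$, Lemma~\ref{lem:two} applies with $\epsilon=(\vartheta^2a^2/(64n))^{1/3}$ and gives
\[
R^*_\U(n)\ge\tfrac18(\vartheta an)^{2/3}.
\]
Proposition~\ref{prop:upper} gives the matching upper bound, which proves \eqref{eq:hard}. To obtain such a $\U$ of any dimension from $2$ to $d-1$, apply Lemma~\ref{lem:sub} to $\phi_s$, $e_s$, and the component of $v_s$ orthogonal to $\phi_s$.

\emph{Step 5: Positive measure.} Let $\mathcal B$ be the cone of nonzero $w\in\R^d$ with $R^*_{w^\perp}(n)=\Theta(n^{2/3})$. It is a Borel set, since $|R^*_\U(n)-R^*_{\U'}(n)|\le2nZS\|P_\U-P_{\U'}\|$. For good $s$, we have $e_s\perp v_s$, and so
\[
\ip{e_s}{P_{w^\perp}v_s}=-\ip w{e_s}\ip w{v_s}/\|w\|^2 .
\]
Neither $e_s$ nor $v_s$ is a multiple of $\phi_s$. By \eqref{eq:hard}, $\mathcal B$ therefore contains almost every point of the hyperplane $\phi_s^\perp$.

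By \eqref{eq:expand}, each good $s$ has a constant $M_s$ with $\|\phi_{s'}-\phi_s\|\le M_s|s'-s|$ for all good $s'$. For some integer $M$, the set $\mathcal I$ of good $s$ with $M_s\le M$ is not null, and $s\mapsto\phi_s$ is Lipschitz on $\mathcal I$. Extending its $N^\perp$ component, we obtain a Lipschitz map $f:[0,1]\to\R^d$ with $P_Nf(s)=\nu(s)$ for all $s$, and $f(s)=\phi_s$ on $\mathcal I$.

Choose $q\in N$ with $\ip q{\nu_0}=1$ and $\ip q{\nu_1}=0$, so that $\ip q{f(s)}=1$. Define
\[
\Phi(s,w)=w-\ip w{f(s)}\,q\qquad(0<s<1,\ w\in q^\perp).
\]
For fixed $s$, this is a linear bijection from $q^\perp$ onto $f(s)^\perp$. The map $\Phi$ is locally Lipschitz, and its Jacobian has absolute value $\|q\|\,|\ip w{f'(s)}|$. This is nonzero almost everywhere, because $f'(s)\in q^\perp$ and $P_Nf'(s)=\nu_1\ne0$.

If $\mathcal B$ were null, then $\Phi^{-1}(\mathcal B)$ would be null. By Fubini's theorem, $\mathcal B$ would meet $f(s)^\perp$ in a relatively null set for almost every $s$. This fails for every $s\in\mathcal I$. Hence the cone $\mathcal B$ has positive measure, and so does its intersection with $\Sp$.
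\end{IEEEproof}

\section{Examples}\label{sec:examples}

\subsection{Spheres with Holes}

Remove from $\Sp$ any family of disjoint caps of angular radius at most $\pi/3$. Every unit vector is then within angle $\pi/3$ of an arm, so $\sigma\ge1/2$. By Theorem~\ref{thm:sphere}(a), $R^*_\U(n)/(u\vartheta\sqrt n)$ eventually lies between two positive absolute constants, for all $d$ and $\U$. The smoothness assumption of \cite{kt} fails as soon as $\U$ contains the center of a removed cap. By Vitali's covering theorem, the caps can be chosen to cover almost all of the sphere. In $\R^3$, the Apollonian gasket is a familiar Schottky set of area zero.

In contrast, suppose that some connected component of $\Sp\setminus\D$ is not a cap. Then Theorem~\ref{thm:sphere}(b) applies, however small or nearly round this component is. This covers a single noncircular elliptical hole, two small caps with crossing rims, and every finite spanning set of unit vectors.

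\subsection{Analytic Convex Bodies}

\begin{Proposition}\label{prop:analytic}
Suppose that $C$ has nonempty interior and real-analytic boundary. Let $k_{\min}(y)$ and $k_{\max}(y)$ be the least and greatest principal curvatures at $y\in\partial C$. Then $\D$ is balanced if and only if there is a finite $M$ with $k_{\max}(y)\le Mk_{\min}(y)$ for all $y\in\partial C$.
\end{Proposition}

\begin{IEEEproof}
We use a finite-type estimate in the manner of Bruna, Nagel and Wainger \cite{bnw}. Let $\phi$ be the outer unit normal at $y$, and let $\mathrm{II}_y$ be the second fundamental form. For a unit tangent vector $w$, write the normal section of $\partial C$ as $y+sw-g(s)\phi$. Then $g$ is convex and $g''(0)=\mathrm{II}_y(w)$.

A compact analytic hypersurface contains no segment, so some derivative $g^{(i)}(0)$ with $i\ge2$ is nonzero. By compactness, there is an $m$ for which $\sum_{i=2}^m|g^{(i)}(0)|$ is bounded away from zero, uniformly in $(y,w)$. Taylor's formula and the equivalence of norms on polynomials of degree at most $m-2$ give a constant $c_m>0$ such that
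\[
\frac{g(s)}{s^2}=\int_0^1(1-t)|g''(ts)|\,dt\ge c_m\sum_{i=2}^m|g^{(i)}(0)|s^{i-2}-O(s^{m-1})\ge\frac{c_m}2\,\mathrm{II}_y(w)
\]
for all sufficiently small $s>0$, uniformly in $(y,w)$. Contracting $z\in C$ towards $y$ by a fixed factor, we obtain $\mathrm{II}_y(P_{\phi^\perp}(z-y))\le c'\Delta_\phi(z)$, with $c'$ independent of $y$ and $z$.

Since $\Delta_\phi^2\le2Z\Delta_\phi$ and the curvatures are bounded above, this proves the upper bounds in
\[
\frac1{k_{\min}(y)}\le\rho(\phi,\R^d)\le\frac{c''}{k_{\min}(y)},\qquad
\frac1{k_{\max}(y)}\le\inf_{\text{planes }W\ni\phi}\rho(\phi,W)\le\frac{c''}{k_{\max}(y)},
\]
where $1/0=\infty$ and $c''$ is independent of $y$. The lower bounds follow by letting $z\to y$ along normal sections in \eqref{eq:rho}. Comparing the two pairs of bounds proves the proposition.
\end{IEEEproof}

For example, write $z=(z',z_d)$ and take $\D=\{z:\|z'\|^4+z_d^2\le1\}$. Its curvatures are positive except at the two poles, where they all vanish, and $k_{\max}/k_{\min}\to3$ as a pole is approached. This set is not strongly convex, but it has regret $\Theta(\sqrt n)$ uniformly in $\U$. The unit ball of $\ell_4$ is also analytic and strictly convex. At a boundary point with exactly two nonzero coordinates, however, it has $k_{\min}=0<k_{\max}$. By Theorem~\ref{thm:balanced}(b), it admits no such bound.

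\section{Conclusion}\label{sec:conclusion}

We have identified the decision sets on which the $\sqrt n$ rate of \cite{kt} holds for all target subspaces. Among sets of unit-norm arms they are exactly the Schottky sets, and every other such set has a projection with regret $\Theta(n^{2/3})$. Among compact sets whose convex hull has the origin in its interior, a bound that is uniform over subspaces holds exactly for the balanced sets.

Our results are minimax statements, so the parameters in the lower bounds depend on the horizon. We have also not addressed the computational cost of NEST. It remains to determine whether a greedy strategy as simple as that of \cite{kt} can attain the $\sqrt n$ rate on all balanced sets.

\end{document}
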